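# In-Distribution Accuracy Suffices for PPO, at a Cost Doubly Exponential in the Effective Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective horizon was proposed as an explanation of why deep reinforcement learning (RL) succeeds with random exploration and neural networks. The guarantees behind it concern purpose-built algorithms, and its link to PPO and DQN has been empirical. We determine what it implies for on-policy policy optimization itself.

First, we prove that KL-penalized PPO and natural policy gradient (NPG) converge to the global optimum when each update is accurate *only on its own training distribution*. If an optimal policy is within $B$ nats of the initial policy, then $O(B^2/\epsilon^2)$ updates and $(2B/\epsilon)^{O(B)}$ episodes suffice, up to a factor polynomial in the horizon and the complexity of regression. We use no bonuses, no resets and no coverage assumption on the iterates. In an MDP that is solved by $k$-step lookahead on the random policy's Q-function, with gap $\Delta$ and $A$ actions, we show that $B\le(k+1)\log(A)/\Delta$.

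Second, we show that this dependence is real. On an MDP with four states per timestep, NPG and $\epsilon$-greedy fitted Q-iteration need $(1/\epsilon)^{\Omega(k\log(A)/\Delta)}$ episodes under every hyperparameter schedule. Every monotone on-policy rule, including tabular PPO with a penalty or with clipping, needs $e^{\Omega(k/\Delta)}$. The worst-case cost of PPO and NPG is therefore doubly exponential in the effective horizon, although a single exponential is achievable.

## 1 Introduction

Deep RL algorithms explore at random, and they rely on function approximators that can be trusted only near their training data. Laidlaw et al. (2023, 2024) offered an account of why this often works. In many benchmarks, a few steps of lookahead on the random policy's Q-function already identify optimal actions. Their *effective horizon* $\bar H$ measures the depth and precision of this lookahead. Their algorithm SQIRL uses only random exploration and in-distribution regression, and its sample complexity is exponential only in $\bar H$.

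SQIRL, however, differs from the algorithms that it is meant to explain. It learns one timestep at a time and keeps acting randomly at all later timesteps. PPO (Schulman et al., 2017) changes its policy everywhere at once and then collects its next batch with the changed policy. This leaves two questions open. Is in-distribution accuracy enough for such an algorithm? And does a small effective horizon make it efficient?

The first question is difficult because errors feed back into exploration. An update can do anything at states that the current policy rarely visits. The damage makes the actions leading there look worse, so the policy avoids them, and a larger region becomes rare. Existing analyses with general function approximation exclude this cascade by assumption, or prevent it with resets or bonuses.

We show that the cascade is harmless. Suppose that a good policy can be obtained from the initial one by spending at most $B$ nats of KL divergence from any point of an episode onward. Then KL-penalized PPO and NPG come within $41B/\sqrt K$ of its return after $K$ updates, provided that each update has error at most $(2BK)^{-O(B)}/T$ on its own training distribution. Here $T$ is the horizon. The policy may be arbitrary off that distribution. We then bound $B$ in terms of the effective horizon and the number of actions. To our knowledge, this is the first guarantee for these algorithms in terms of the effective horizon. It also appears to be the first global guarantee with general function approximation that assumes coverage only at initialization.

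The resulting bound is doubly exponential in $\bar H$, and we show that this cannot be avoided. Our example is a corridor with a shortcut. The shortcut looks bad to the random policy because it ends in one easy decision, which the random policy often gets wrong. An on-policy learner masters that decision first, and from then on its own values direct it out of the corridor. The example is solved by lookahead of *every* depth, and SQIRL learns it efficiently.

Together these results determine the worst case. For a fixed number of actions $A$ and fixed small $\epsilon$, the logarithm of the number of episodes is $\widetilde\Theta(A^{\bar H/2})$ for KL-penalized PPO and NPG, compared with $O(\bar H)$ for SQIRL. In-distribution generalization does suffice for PPO, but a small effective horizon cannot by itself explain why PPO is as fast as SQIRL in practice.

## 2 Setup and Related Work

We consider an episodic MDP with horizon $T$, a countable state space and $A\ge2$ actions. All states are reachable. Rewards are nonnegative and sum to at most one along every possible trajectory. A policy $\pi$ has action distributions $\pi_t(\cdot\mid s)$, value functions $Q_t^\pi,V_t^\pi$ and expected return $J(\pi)$. It is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$. We write $E_\pi$ and $P_\pi$ for expectation and probability over its trajectories. Samples are counted in episodes, and logarithms are natural unless marked otherwise.

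We recall the definitions of Laidlaw et al. (2024). Let $\pi^{\rm rand}$ be the uniformly random policy, let $Q^1=Q^{\pi^{\rm rand}}$, and let
$$Q_t^{j+1}(s,a)=R_t(s,a)+E\big[\max_{a'}Q^j_{t+1}(s_{t+1},a')\mid s_t=s,a_t=a\big].$$
An MDP is *$k$-QVI-solvable* if all policies greedy for $Q^k$ are optimal. Its *$k$-gap* $\Delta_k$ is the infimum of $\max_{a'}Q_t^k(s,a')-Q_t^k(s,a)$ over all $t,s$ and non-greedy $a$. The *stochastic effective horizon* $\bar H$ is the minimum of $k+\log_A(1/\Delta_k^2)$ over the $k$ for which the MDP is solvable. Up to logarithms and factors depending on its regression oracle, SQIRL needs $kT^2A^k/(\Delta_k^2\epsilon)$ episodes.

### 2.1 Related work

The effective horizon was introduced for deterministic MDPs by Laidlaw et al. (2023). They also analyze PG-GORP and FQI-GORP, variants of their stagewise algorithm that are closer to PPO and DQN. We study methods that apply the same update at all timesteps. Dann et al. (2022) analyze $\epsilon$-greedy learning under a different condition, the myopic exploration gap. Golowich et al. (2024) show that a regression oracle does not make RL efficient in general.

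Global guarantees for NPG (Kakade, 2001) and PPO with function approximation usually assume an exploratory reset distribution, or a bound on distribution shift that holds at every iterate (Liu et al., 2019; Agarwal et al., 2021; Alfano et al., 2023). Others add bonuses and structural assumptions (Agarwal et al., 2020; Liu et al., 2023). Tabular results without explicit exploration rely on exploratory starts or mixing (Mei et al., 2022; Li and Lan, 2023).

The closest idea to our upper bound is due to Hu et al. (2022). They use the fact that mirror descent stays near an optimal policy in KL divergence to control the iterates of an actor–critic method. Their setting is a finite linear MDP in which the optimal policy's chain is ergodic. In ours, some states are never learned, and the divergence to a fixed optimal policy can be infinite.

Our proof builds on the KL potential argument (Even-Dar et al., 2009; Agarwal et al., 2021) and the performance difference identity (Kakade and Langford, 2002). Our measure of information is a uniform version of the control information of Rubin et al. (2012), and its tail bound adapts the argument of John and Nirenberg (1961). Exponential lower bounds for policy gradient methods are known (Kakade and Langford, 2002; Li et al., 2023). The new feature of ours is that the random policy's own Q-function points to the optimal action at every state, by a margin that is easy to detect.

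## 3 The Information of a Policy and PPO

We first describe the updates that we analyze.

**Definition 3.1 (Accurate update).** Given a policy $\mu$ and a step size $\eta$, the *ideal step* $\nu$ maximizes one of
$$\sum_a\nu(a)Q_t^\mu(s,a)-\tfrac1\eta\mathrm{KL}(\mu\,\|\,\nu)\quad\text{(PPO)},\qquad \sum_a\nu(a)Q_t^\mu(s,a)-\tfrac1\eta\mathrm{KL}(\nu\,\|\,\mu)\quad\text{(NPG)}$$
at each $(t,s)$, over distributions on the support of $\mu_t(\cdot\mid s)$. A policy $\mu'$ is a *$\zeta$-accurate update* of $\mu$ if
$$E_\mu\sum_{t=1}^T\mathrm{TV}\big(\mu'_t(\cdot\mid s_t),\nu_t(\cdot\mid s_t)\big)\le\zeta .$$

The first objective is the penalty form of PPO with a fixed coefficient. The error $\zeta$ covers the critic, the actor and the optimizer together. It is measured only under $\mu$, the policy that collects the data.

Next we measure how far a policy is from the initial one.

**Definition 3.2 (Information).** The *information* of $\pi$ relative to $\mu$ is
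$$I(\pi\mid\mu)=\sup_{t,s,a}\;E_\pi\Big[\sum_{u=t}^T\log\frac{\pi_u(a_u\mid s_u)}{\mu_u(a_u\mid s_u)}\;\Big|\;s_t=s,\,a_t=a\Big],$$
where the supremum is over the triples that $\pi$ reaches with positive probability.

For example, a policy that acts deterministically on at most $j$ steps of each episode, and uniformly on the rest, has information at most $j\log A$ relative to $\pi^{\rm rand}$. A small effective horizon forces some optimal policy to have small information, whatever the value of $T$.

**Lemma 3.3.** *If an MDP is $k$-QVI-solvable with $k$-gap at least $\Delta\in(0,1]$, then it has an optimal policy $\pi$ with*
$$I(\pi\mid\pi^{\rm rand})\le\frac{(k+1)\log A}{\Delta}.$$

All proofs are in the appendix. The intuition is that overruling a random action raises the value of the agent's current plan by $\Delta$, which can happen only $1/\Delta$ times on average. Each new plan lasts $k$ steps. In terms of the effective horizon, the bound is at most $3A^{(\bar H-1)/2}\log A$.

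### 3.1 Convergence from in-distribution accuracy

Our main result holds in every MDP and from every initial policy.

**Theorem 3.4 (Convergence of PPO and NPG).** *There is a universal constant $C$ for which the following holds. Let $B\ge1$, let $K$ be a positive integer and let $\eta=1/(8\sqrt K)$. Let $\pi^1,\dots,\pi^{K+1}$ be policies such that each is a $\zeta$-accurate update of the previous one, with*
$$\zeta\le(2BK)^{-CB}/T .$$
*Then every policy $\pi$ with $I(\pi\mid\pi^1)\le B$ satisfies*
$$J(\pi^{K+1})\ge J(\pi)-\frac{41B}{\sqrt K}.$$

**Why a fixed comparator fails.** The usual analysis tracks the KL divergence from $\pi$ to the iterates. Here that divergence can be infinite after one update. We could abandon $\pi$ wherever an update has gone wrong. But $\pi$ then loses value at earlier states, and the learner has good reason to move away from it there too. The abandoned region can keep growing.

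**Handing over control.** We instead compare with a policy that follows $\pi$ up to a stopping time and then hands control to the current iterate. After each update, we move the stopping time earlier wherever the remaining information has grown too large. The key observation is that, up to small errors, information grows only where the learner is *already doing better* than the comparator. Handing over there loses almost no value. The remaining information therefore stays below $3B$ at every history. This gives the log-likelihood ratio exponential tails, so events that are rare for the learner remain rare for the comparator.

**Regression assumptions.** Algorithm 1 is one way to obtain accurate updates from samples.

> **Algorithm 1.** On-policy PPO or NPG with a regression critic.
>
> 1. Set $\pi^1=\pi^{\rm rand}$.
> 2. For $i=1,\dots,K$:
>    - Collect $m$ episodes with $\pi^i$.
>    - For each $t$, regress the reward-to-go on $(s_t,a_t)$ to obtain $\hat Q^i_t$, with values in $[0,1]$.
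>    - Let $\pi^{i+1}$ be the step of Definition 3.1, with $\hat Q^i$ in place of $Q^{\pi^i}$.
> 3. Return $\pi^{K+1}$.

**Assumption 3.5 (Regression oracle).** There is a function $F$ such that, for each iterate $\mu$ and timestep $t$, with probability at least $1-\delta$ over the batch,
$$E_\mu\big(\hat Q_t(s_t,a_t)-Q_t^\mu(s_t,a_t)\big)^2\le F(\delta)\log(m)/m .$$

This is the regression condition of Laidlaw et al. (2024), applied to the iterates' Q-functions as well as the random policy's. Least squares satisfies it over any class of finite pseudo-dimension that contains those functions. We do not need their condition on fitted Q-iteration.

**Corollary 3.6 (Sample complexity).** *Suppose that Assumption 3.5 holds and that some optimal policy has information at most $B\ge1$ relative to $\pi^{\rm rand}$. For $\epsilon\in(0,1]$, let $K=\lceil(41B/\epsilon)^2\rceil$ and $\eta=1/(8\sqrt K)$. Then Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
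$$\widetilde O\big(T^4F(\tfrac{\delta}{KT})\big)\cdot(2B/\epsilon)^{O(B)}$$
*episodes. In a $k$-QVI-solvable MDP with $k$-gap at least $\Delta\in(0,1]$, one may take $B=(k+1)\log(A)/\Delta$.*

If only $B$ is known, then no algorithm has a better exponent, even with strategic exploration. This follows from a standard hidden-leaf construction (see, e.g., Krishnamurthy et al., 2016).

**Proposition 3.7.** *For $B\ge2$ and $\epsilon\le1/4$, there is a family of at most $(2\epsilon)^{-B/2}$ MDPs, each having an optimal policy of information at most $B$, such that any algorithm that finds an $\epsilon$-optimal policy with probability $1/2$ in each of them needs $\frac14(2\epsilon)^{-B/2}-2$ episodes.*

Least squares over the family's own Q-functions satisfies Assumption 3.5 with $F(\delta)=O(B\log(1/\epsilon)+\log(1/\delta))$, so the difficulty is not one of regression.

## 4 Lower Bounds

A small effective horizon is a stronger property than small information, and SQIRL exploits the difference. We now show that the usual algorithms do not.

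**The corridor.** Fix $A\ge2$, $k\ge1$, $\Delta\le c:=10^{-5}$ and $\epsilon\le1/36$. We have not optimized the constants. Let
$$\gamma=8\Delta,\qquad n=k\Big\lfloor\frac{\log(1/(6\epsilon))}{8\gamma}\Big\rfloor,\qquad L=4n,\qquad T=L+k.$$
The MDP has corridor states $c_1,\dots,c_L$ and three tracks, called *shortcut*, *safe* and *goal*. Each track has one state per timestep, and an agent on a track stays on it. Episodes start at $c_1$.

At $c_t$, actions $2,\dots,A$ lead to the shortcut. Action 1 leads to $c_{t+1}$, or to the goal if $t=L$. When $k$ divides $t$, action 1 instead leads to the safe track with probability $\gamma$.

All rewards arrive at time $T$, so discounting does not change the ranking of actions. The goal pays $1$ and the safe track pays $1/2-\epsilon$. At the last state $x$ of the shortcut, action 1 pays $1/2$ and the other actions pay $0$.

**Lemma 4.1.** *The corridor is $k'$-QVI-solvable for every $k'$, and its $k$-gap is at least $\Delta$. Every $\epsilon$-optimal policy reaches the goal with probability greater than $\epsilon$.*

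SQIRL therefore solves the corridor with $\mathrm{poly}(A^k,1/\Delta,1/\epsilon)$ episodes.

**On-policy rules.** Since actions $2,\dots,A$ are interchangeable, we describe the $i$th policy by its probabilities $p^i(s)$ of playing action 1, starting from $p^1(s)=1/A$. We give the learner an exact critic at the states in its current batch. After batch $i$, it receives the signal
$$g^i(s)=w^i(s)\big(Q^{\pi^i}(s,1)-Q^{\pi^i}(s,2)\big).$$
The weight $w^i(s)\in[0,1]$ is zero if the batch does not visit $s$. It is at least $1/2$ if the batch visits $s$ and $\pi^i$ reaches $s$ with probability at least $1/2$. Otherwise it is arbitrary. This allows both unit weights and weighting by visitation probability.

**Definition 4.2.** A *monotone rule* sets $p^{i+1}(s)=f^i(g^1(s),\dots,g^i(s))$, where $f^i$ is the same at all states, is nondecreasing in each argument, and satisfies $f^i(0,\dots,0)=1/A$. It is a *softmax rule* if
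$$\log\frac{(A-1)p^{i+1}(s)}{1-p^{i+1}(s)}=\sum_{j\le i}\omega_{ij}\,g^j(s)\qquad\text{with all }\omega_{ij}\ge0 .$$
The functions, weights and batch sizes may be chosen adaptively, with full knowledge of the MDP.

Softmax rules include NPG with any schedule of step sizes, entropy regularization and momentum. Any recursion $p'=u(p,g)$ that is nondecreasing in both arguments, with $u(1/A,0)=1/A$, is monotone. This includes the following updates:

- KL-penalized PPO, because its objective has increasing differences in $(p',p)$ and in $(p',g)$.
- PPO with clipping parameter $\omega$, moving to the nearest maximizer of its objective. For $g>0$ this is $\min\{1,\max\{(1+\omega)p,\,1-(1-\omega)(1-p)\}\}$, and the case $g<0$ is symmetric.
- Policy iteration with $\epsilon$-greedy exploration.

**Theorem 4.3 (Lower bound for on-policy rules).** *Run a rule on the corridor for $N$ episodes, in batches of at least $\log_2(10N)$ episodes. In each of the following cases, with probability at least $4/5$, no iterate is $\epsilon$-optimal.*

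1. *The rule is monotone, $\epsilon=1/36$ and $N\le e^{ck/\Delta}$.*
2. *The rule is a softmax rule, $\epsilon\ge A^{-1/(500\Delta)}$ and $N\le(1/\epsilon)^{ck\log(A)/\Delta}$.*

*The condition on batch sizes is unnecessary if $w^i(x)=1$ for all $i$.*

Consider the critic that is exact at $x$ and at the states in the batch, and zero elsewhere. There are at most four states per timestep, so it meets Assumption 3.5 with $F(\delta)=O(\log(4/\delta))$. Theorem 4.3 therefore applies to Algorithm 1 under the hypotheses of Corollary 3.6. Taking $k=1$ and $\Delta=A^{-(H-1)/2}$ gives a lower bound of $\exp(cA^{(H-1)/2})$ for MDPs with effective horizon at most $H$, for all large $H$.

**Q-learning.** The corridor also defeats the tabular counterpart of DQN (Mnih et al., 2015). Here we need no exact critic and no condition on batches. After every episode, *fitted Q-iteration* computes $\hat Q$ by backward induction on all data so far, giving value zero to untried state–action pairs. A policy *respects* $\hat Q$ if $\hat Q_t(s,a)\ge\hat Q_t(s,a')$ implies $\pi_t(a\mid s)\ge\pi_t(a'\mid s)$. This covers Boltzmann exploration and $\epsilon$-greedy exploration with uniform tie-breaking, even with state-dependent schedules.

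**Theorem 4.4 (Lower bound for Q-learning).** *Suppose that every policy played or returned respects the current $\hat Q$. After $N\le(1/\epsilon)^{ck\log(A)/\Delta}$ episodes in the corridor, the returned policy is $\epsilon$-optimal with probability at most $1/5$.*

| Algorithm | Upper bound | Lower bound |
|---|---|---|
| SQIRL (Laidlaw et al., 2024) | $A^k/(\Delta^2\epsilon)$ | — |
| NPG | $(2B/\epsilon)^{O(B)}$ | $(1/\epsilon)^{\Omega(B)}$ |
| PPO with a KL penalty | $(2B/\epsilon)^{O(B)}$ | $e^{\Omega(k/\Delta)}$ |
| PPO with clipping | — | $e^{\Omega(k/\Delta)}$ |
| $\epsilon$-greedy fitted Q-iteration | — | $(1/\epsilon)^{\Omega(B)}$ |

*Table 1: Worst-case numbers of episodes in $k$-QVI-solvable MDPs with gap $\Delta$, where $B=(k+1)\log(A)/\Delta$. We omit polynomial factors in $T$ and factors depending on the regression oracle. For NPG, the exponents match up to a constant when $A^{-1/(500\Delta)}\le\epsilon\le1/B$.*

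## 5 Conclusion

We have shown that KL-penalized PPO and NPG need accuracy only on their own training distributions, and that the required accuracy is governed by the information of a good policy. The effective horizon bounds this information, but only exponentially, and in the worst case these algorithms pay the full price.

Some gaps remain. At constant $\epsilon$, our upper and lower exponents differ by logarithmic factors. We have no upper bound for clipping or for Q-learning. The lower bounds concern tabular updates, and Theorem 4.3 does not cover arbitrary critic noise.

Our results do not contradict the measured correlation between SQIRL and deep RL. They show that it must rest on some further property of the benchmarks. The corridor suggests one to test: whether learning the easy decisions preserves the ranking of actions at the hard ones.

# Appendix

## A Properties of the ideal step

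Fix a timestep and a state. Write $\alpha(a)=Q^\mu(s,a)-V^\mu(s)\in[-1,1]$ for the advantage, $\langle\mu,f\rangle=\sum_a\mu(a)f(a)$ and $v^2=\langle\mu,\alpha^2\rangle$. Note that $\langle\mu,\alpha\rangle=0$.

**Lemma A.1.** *For $\eta\le1/5$, both ideal steps have the following properties.*

*(a) $\eta\alpha(a)-2\eta^2v^2\le\log(\nu(a)/\mu(a))\le2\eta$ on the support of $\mu$. In particular, $\mu\le2\nu$.*

*(b) $\mathrm{KL}(\nu\|\mu)\le3\eta\langle\nu,\alpha\rangle$.*

*(c) If $\hat\nu$ is the step computed from $\hat Q\in[0,1]^A$, then $\mathrm{TV}(\hat\nu,\nu)\le\langle\mu,|\hat Q-Q^\mu|\rangle$.*

*Proof.* For NPG, $\log(\nu/\mu)=\eta\alpha-\log\langle\mu,e^{\eta\alpha}\rangle$. The last logarithm lies in $[0,\eta^2v^2]$, because $1+y\le e^y\le1+y+y^2$ for $|y|\le1$. This gives (a) and (b).

For PPO, the optimality condition is $\nu(a)(\lambda-\eta\alpha(a))=\mu(a)$ for some $\lambda>0$. Summing over $a$, with and without a factor $\alpha(a)$, gives
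$$\lambda-1=\eta\langle\nu,\alpha\rangle,\qquad\lambda\langle\nu,\alpha\rangle=\eta\langle\nu,\alpha^2\rangle .$$
Hence $\lambda\ge1$, so $\nu\le\frac54\mu$ and $\lambda-1\le2\eta^2v^2\le1$. Since $\log(\nu/\mu)=-\log(\lambda-\eta\alpha)$, we have
$$\eta\alpha-(\lambda-1)\le\log(\nu/\mu)\le-\log(1-\eta\alpha)\le\eta\alpha+\eta^2\alpha^2 .$$
This gives (a). Averaging under $\nu$ gives $\mathrm{KL}(\nu\|\mu)\le\eta(1+\lambda)\langle\nu,\alpha\rangle$, which implies (b).

For (c), both steps have the form $\nu=\mu\,\phi(\eta Q^\mu-z)$ for a normalizer $z$, with $\phi(y)=e^y$ or with $\phi(y)=-1/y$ on $y<0$. By (a), $\phi'\le e^{4\eta}\le3$ at the arguments that occur for $\nu$ and $\hat\nu$. The same holds between them, since $\phi'$ is increasing. By symmetry we may assume $\hat z\ge z$. Then $(\hat\nu-\nu)_+\le3\eta\mu|\hat Q-Q^\mu|$, and we sum over actions. ∎

## B Proofs

### B.1 Proof of Lemma 3.3

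Let $G_t(s)$ be the set of actions greedy for $Q^k$. Set $\beta_{T+1}=0$ and $\bar\beta_t(s,a)=E[\beta_{t+1}(s_{t+1})\mid s,a]$, and define
$$\beta_t(s)=\min_{p\text{ supported on }G_t(s)}\Big\{\mathrm{KL}(p\,\|\,\mathrm{uniform})+\sum_ap(a)\bar\beta_t(s,a)\Big\}.$$
The minimizer is $\pi_t(a\mid s)=A^{-1}e^{\beta_t(s)-\bar\beta_t(s,a)}$ on $G_t(s)$. This policy plays only greedy actions, so it is optimal. It satisfies $\log(A\pi_t(a\mid s))+\bar\beta_t(s,a)=\beta_t(s)$ on its support, so its information is at most $\sup\beta$.

Let $B=(k+1)\log(A)/\Delta$, let $V^0=V^{\pi^{\rm rand}}$, and let $V^j=\max_aQ^j$ for $j\ge1$. Since a maximum is at least an average, $Q^1\le Q^2\le\dots\le Q^k$. We show by backward induction on $t$ that
$$\beta_t(s)\le j\log A+B\big(V_t^*(s)-V_t^j(s)\big)\qquad(0\le j\le k).\tag{1}$$
The case $j=0$ proves the lemma.

Fix $(t,s)$ and omit it from the notation. The induction hypothesis and $Q^*\le V^*$ give
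$$\bar\beta(a)\le(j-1)\log A+B\big(V^*-Q^j(a)\big)\qquad(1\le j\le k).\tag{2}$$
Let $j\ge1$. If some maximizer of $Q^j$ lies in $G$, put all the mass of $p$ on it. Then (2) gives (1), and this covers $j=k$. Otherwise $V^j\le V^k-\Delta$, and (1) follows from the case $j=k$ because $B\Delta\ge k\log A$.

For $j=0$, let $q$ be the fraction of actions outside $G$. Start from the uniform distribution and move their mass to one action $a_0\in G$. The divergence is $(q+1/A)\log(1+qA)\le2q\log A$. Apply (2) with $j=1$ to the mass that was not moved, and with $j=k$ to the rest. Every $a\notin G$ satisfies $Q^k(a_0)\ge Q^1(a)+\Delta$, so
$$\beta\le B(V^*-V^0)+q\big((k+1)\log A-B\Delta\big)=B(V^*-V^0).\qquad∎$$

### B.2 Proof of Theorem 3.4

Unmarked expectations and probabilities refer to a trajectory of the comparator $\pi$. Let $\mathcal F_t$ be the history through $s_t$, and let $\mathcal G_t$ be the history through $a_t$. A *cut* is a stopping time $\sigma\in\{1,\dots,T+1\}$ for $(\mathcal G_t)$. When $\sigma=t$, we think of $a_t$ as discarded and of the learner as taking over at $s_t$.

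For a policy $\mu$ and a cut $\sigma$, define
$$\ell_t^\mu=\log\frac{\pi_t(a_t\mid s_t)}{\mu_t(a_t\mid s_t)},\qquad D_t(\mu,\sigma)=E\Big[\sum_{u=t}^{\sigma-1}\ell_u^\mu\,\Big|\,\mathcal G_t\Big],\qquad Y_t^\mu=\sum_{u<t}R_u+V_t^\mu(s_t).$$
Empty sums are zero and $V_{T+1}=0$. Let $D(\mu,\sigma)=E\,D_1(\mu,\sigma)$. Let $U(\mu,\sigma)=E\,Y^\mu_\sigma$, which is the return obtained by handing over to $\mu$ at $\sigma$. We call $(\mu,\sigma)$ *$b$-bounded* if $D_t(\mu,\sigma)\le b$ almost surely for all $t$.

We omit the superscript $\mu$ when it is clear, and write $\alpha_t$ and $v_t$ for the quantities of Appendix A at $s_t$. We have $Y_t\in[0,1]$ and $E[Y_{t+1}\mid\mathcal G_t]=Y_t+\alpha_t(a_t)$. Hence, on $\{t\le\sigma\}$,
$$E\Big[\sum_{u=t}^{\sigma-1}\alpha_u(a_u)\,\Big|\,\mathcal G_t\Big]=E[Y_\sigma\mid\mathcal G_t]-Y_t.\tag{3}$$
We write $y^-=\max(-y,0)$. The proof uses two lemmas.

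**Lemma B.1.** *Let $(\mu,\sigma)$ be $b$-bounded, with $b\ge1$.*

*(a) $D(\mu,\sigma)\ge-1$ and $E\sum_{t<\sigma}(\ell_t^-)^2\le4b$. Also, $D_t\ge\ell_t-1$ for $t<\sigma$.*

*(b) $E\big[\sum_{u=t}^{\sigma-1}v_u^2\mid\mathcal G_t\big]\le30b$ for all $t$.*

*(c) For every positive integer $r$, $P\big(\sum_{u\le t}\ell_u>10br\text{ for some }t<\sigma\big)\le2^{-r}$.*

*Proof.* On $\{\sigma\ge t\}$, let $\rho_t(a)=P(a_t=a,\ \sigma>t\mid\mathcal F_t)$ and $q_t=P(\sigma=t\mid\mathcal F_t)$. Writing $\mu(a)$ for $\mu_t(a\mid s_t)$, let
$$d_t=\sum_a\Big(\rho_t(a)\log\frac{\rho_t(a)}{\mu(a)}-\rho_t(a)+\mu(a)\Big)=E[\ell_t1\{t<\sigma\}\mid\mathcal F_t]+q_t .$$
On $\{\sigma<t\}$, set $d_t=q_t=0$. Every summand of $d_t$ is nonnegative, and $E[\sum_{u\ge t}q_u\mid\mathcal F_t]\le1$. Therefore
$$E[D_t\mid\mathcal F_t]\ge-1,\qquad E\Big[\sum_{u\ge t}d_u\,\Big|\,\mathcal F_t\Big]\le b+1\le2b.\tag{4}$$

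(a) The first claim follows from (4). For $t<\sigma$, we have $D_t=\ell_t+E[D_{t+1}\mid\mathcal G_t]\ge\ell_t-1$. This also shows that $\ell_t\le2b$. Finally, $(y^-)^2\le2(e^{-y}-1+y)$ for all $y$, so $E[(\ell_t^-)^21\{t<\sigma\}\mid\mathcal F_t]\le2d_t$. Sum this and use (4).

(b) On $\{\sigma\ge t\}$, let $w_t^2=\langle\rho_t,\alpha_t^2\rangle$ and $h_t^2=\sum_a(\sqrt{\rho_t(a)}-\sqrt{\mu(a)})^2$. The inequality $y\log y-y+1\ge(\sqrt y-1)^2$ gives $h_t^2\le d_t$. The triangle inequality gives $v_t\le w_t+h_t$. By Cauchy–Schwarz,
$$|\langle\rho_t,\alpha_t\rangle|=|\langle\rho_t-\mu,\alpha_t\rangle|\le h_t(w_t+v_t)\le2h_tw_t+h_t^2 .$$
Let $M_t=(Y_{t\wedge\sigma}-\frac12)^2\in[0,\frac14]$. On $\{\sigma\ge t\}$, Jensen's inequality gives
$$E[M_{t+1}-M_t\mid\mathcal F_t]\ge w_t^2+(2Y_t-1)\langle\rho_t,\alpha_t\rangle\ge\tfrac12w_t^2-3h_t^2\ge\tfrac14v_t^2-\tfrac72h_t^2 .$$
Summing and using (4), we get $E[\sum_{u=t}^{\sigma-1}v_u^2\mid\mathcal F_t]\le1+28b$. Apply this at $t+1$ and add $v_t^2\le1$.

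(c) Condition on $\mathcal F_t$, with $\sigma\ge t$. Let $\theta$ be the first $u\in[t,\sigma)$ at which $\sum_{i=t}^u\ell_i>8b$, or $\infty$ if there is none. Let $W=\sum_{i=t}^{\theta\wedge(\sigma-1)}\ell_i$. By (4), the terms after $\theta$ have conditional expectation at least $-1$, so $EW\le b+1$.

The process
$$Z_u=\exp\Big(-\sum_{i=t}^u\big(\ell_i1\{i<\sigma\}+q_i\big)\Big)$$
is a supermartingale, because $E[e^{-\ell_i1\{i<\sigma\}}\mid\mathcal F_i]\le1+q_i$. We have $W^-\le Z_{\theta\wedge T}+\sum_{i\ge t}q_i$, so $EW^-\le2$. Markov's inequality now gives $P(\theta<\infty)\le(b+3)/(8b)\le1/2$.

Restart this argument after each crossing. Since $\ell_i\le2b$, each completed crossing adds at most $10b$ to the sum. Exceeding $10br$ therefore requires at least $r$ crossings. ∎

**Lemma B.2 (One update).** *Let $(\mu,\sigma)$ be $b$-bounded, with $b\ge1$, and let $\eta\le1/5$. Set*
$$\xi=\frac{\eta^8}{100b},\qquad\Lambda=\exp\big(10b\lceil\log_2(1/\xi)\rceil\big).$$
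*Let $\mu'$ be a $\zeta$-accurate update of $\mu$, with $\zeta\le\xi\eta^2/(2T\Lambda^2)$. Then there is a cut $\sigma''$ such that $(\mu',\sigma'')$ is $(1+62\eta^2)b$-bounded and*
$$D(\mu',\sigma'')\le D(\mu,\sigma)-\eta\big(U(\mu,\sigma)-J(\mu)\big)+63b\eta^2,\tag{5}$$
$$U(\mu',\sigma'')\ge U(\mu,\sigma)-\eta^3,\qquad J(\mu')\ge J(\mu)-\eta^3.\tag{6}$$

*Proof.* Let $\nu$ be the ideal step. Let $\mathcal E$ be the event that $\exp(\sum_{u\le t}\ell_u^\mu)\le\Lambda$ for all $t<\sigma$. By Lemma B.1(c), $P(\mathcal E)\ge1-\xi$.

**Step 1: Cut where the update is inaccurate.** Let
$$\kappa_t=\Big(1-\frac{\mu_t'(a_t\mid s_t)}{\nu_t(a_t\mid s_t)}\Big)_+,$$
with $\kappa_t=0$ if the denominator is zero. Since $\mu\le2\nu$, we have $E_\mu\sum_t\kappa_t\le2\zeta$.

Let $\tau$ be the first $t$ with $\sum_{u\le t}\kappa_u>\eta^2$, or $T+1$ if there is none. Let $\sigma'=\sigma\wedge\tau$. On $\mathcal E\cap\{\tau<\sigma\}$, the history through $a_\tau$ is at most $\Lambda$ times as likely under $\pi$ as under $\mu$. Therefore
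$$P(\tau<\sigma)\le\xi+\Lambda P_\mu(\tau\le T)\le\xi+2\Lambda\zeta/\eta^2\le2\xi .$$
In particular,
$$U(\mu,\sigma')\ge U(\mu,\sigma)-2\xi.\tag{7}$$
Let $X=D_{\sigma'}(\mu,\sigma)^-$. It vanishes unless $\tau<\sigma$, in which case $X\le1+\ell_\tau^-$. Lemma B.1(a) and Cauchy–Schwarz give
$$EX\le2\xi+\sqrt{8b\xi}\le\eta^4/2.\tag{8}$$

**Step 2: Bound the new information.** For $u<\sigma'$, we have $\kappa_u\le1/2$. Lemma A.1(a) then gives
$$\ell_u^{\mu'}\le\ell_u^\mu-\eta\alpha_u(a_u)+2\eta^2v_u^2+2\kappa_u .$$
On $\{t\le\sigma'\}$, we also have
$$D_t(\mu,\sigma')=D_t(\mu,\sigma)-E[D_{\sigma'}(\mu,\sigma)\mid\mathcal G_t]\le D_t(\mu,\sigma)+E[X\mid\mathcal G_t].$$
Let $\Gamma_t=E[Y^\mu_{\sigma'}\mid\mathcal G_t]-Y_t^\mu$ be the comparator's lead over the learner. Combine the last two displays with (3), Lemma B.1(b) and $\sum_{u<\tau}\kappa_u\le\eta^2$. On $\{t\le\sigma'\}$, this yields
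$$D_t(\mu',\sigma')\le D_t(\mu,\sigma)+E[X\mid\mathcal G_t]-\eta\Gamma_t+62b\eta^2.\tag{9}$$

**Step 3: Cut where the information is too large.** Put $b'=(1+62\eta^2)b$. Let $\sigma''$ be the first $t<\sigma'$ with $D_t(\mu',\sigma')>b'$, or $\sigma'$ if there is none. In both cases $D_{\sigma''}(\mu',\sigma')\ge0$. Hence, on $\{t\le\sigma''\}$,
$$D_t(\mu',\sigma'')=D_t(\mu',\sigma')-E[D_{\sigma''}(\mu',\sigma')\mid\mathcal G_t]\le D_t(\mu',\sigma').$$
The right side is at most $b'$ for $t<\sigma''$, and $D_t(\mu',\sigma'')=0$ for $t\ge\sigma''$. Thus $(\mu',\sigma'')$ is $b'$-bounded.

Now take expectations at $t=1$ in this display and in (9). Since $E\Gamma_1=U(\mu,\sigma')-J(\mu)$, the bounds (7) and (8) give (5).

This cut loses almost no value. If $\sigma''<\sigma'$, then (9) and $D_{\sigma''}(\mu,\sigma)\le b$ force $\eta\Gamma_{\sigma''}\le E[X\mid\mathcal G_{\sigma''}]$. If $\sigma''=\sigma'$, then $\Gamma_{\sigma''}=0$. Therefore
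$$U(\mu,\sigma')-U(\mu,\sigma'')=E\Gamma_{\sigma''}\le EX/\eta\le\eta^3/2.\tag{10}$$

**Step 4: Hand over to the new policy.** By Lemma A.1(b), $\langle\nu,\alpha\rangle\ge0$ at every state. Identity (3), applied to trajectories of $\nu$, then gives $V^\nu\ge V^\mu$. The same identity and Lemma A.1(a,b) show that, from any starting state, the information of $\nu$ relative to $\mu$ is at most $2\eta+3\eta\le b$. We may therefore apply Lemma B.1(c) from any state, with $\nu$ as the comparator and the cut $T+1$.

Couple $\nu$ with $\mu'$ by keeping each action of $\nu$ with probability $1-\kappa_u$. This gives
$$V_t^\mu(s)-V_t^{\mu'}(s)\le E_\nu\Big[1\wedge\sum_{u\ge t}\kappa_u\,\Big|\,s_t=s\Big]\le\xi+\Lambda e_t(s),\tag{11}$$
where $e_t(s)=E_\mu[\sum_{u\ge t}\kappa_u\mid s_t=s]$. Averaging over $s_1$ proves the second part of (6).

On $\mathcal E\cap\{\sigma''=t\}$, the history through $s_t$ has likelihood ratio at most $\Lambda$. Summing (11) over the possible values of $\sigma''$, we obtain
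$$U(\mu,\sigma'')-U(\mu',\sigma'')\le2\xi+\Lambda^2\sum_tE_\mu e_t(s_t)\le2\xi+2T\Lambda^2\zeta\le3\xi .$$
Together with (7) and (10), the total loss is at most $5\xi+\eta^3/2\le\eta^3$. ∎

*Proof of Theorem 3.4.* Let $\sigma_1=T+1$. The pair $(\pi^1,\sigma_1)$ is $B$-bounded, and $U(\pi^1,\sigma_1)=J(\pi)$.

Apply Lemma B.2 repeatedly to obtain cuts $\sigma_2,\dots,\sigma_{K+1}$. Since $62\eta^2\le1/K$, the bound $b$ never exceeds $(1+1/K)^KB\le3B$. For such $b$, we have $1/\xi\le300\cdot8^8BK^4$, so $\Lambda=(2BK)^{O(B)}$. The lemma's condition on $\zeta$ therefore holds when $C$ is a large enough universal constant.

Sum (5) over the updates. Since $D$ starts at most $B$ and ends at least $-1$,
$$\eta\sum_{i=1}^K\big(U(\pi^i,\sigma_i)-J(\pi^i)\big)\le B+1+189BK\eta^2\le5B .$$
By (6), $U(\pi^i,\sigma_i)\ge J(\pi)-K\eta^3$ and $J(\pi^i)\le J(\pi^{K+1})+K\eta^3$. Hence
$$J(\pi)-J(\pi^{K+1})\le\frac{5B}{\eta K}+2K\eta^3\le\frac{41B}{\sqrt K}.\qquad∎$$

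### B.3 Proof of Corollary 3.6

Write $F=F(\delta/(KT))$. With probability at least $1-\delta$, all $KT$ regressions have mean squared error at most $F\log(m)/m$. By Lemma A.1(c) and Cauchy–Schwarz, every update is then $\zeta$-accurate with $\zeta=T\sqrt{F\log(m)/m}$. Theorem 3.4 is a deterministic statement about the sequence of policies, so it applies once
$$m/\log m\ge T^4F\,(2BK)^{2CB}.$$
The algorithm uses $Km$ episodes. The last claim follows from Lemma 3.3. ∎

### B.4 Proof of Proposition 3.7

Let $\gamma=\log(2)/B$ and $L=\lfloor\log(1/(2\epsilon))/(2\gamma)\rfloor$. The agent descends a binary tree of depth $L$. At each step it falls into a rewardless absorbing state with probability $\gamma$. One unknown leaf pays $1$, and all other rewards are zero.

The optimal return is $(1-\gamma)^L\ge2\epsilon$. Following the correct path, and acting uniformly after absorption, has information at most $\log(2)/\gamma=B$.

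Choose the rewarding leaf uniformly. Each episode tests at most one leaf. An $\epsilon$-optimal policy must select the correct leaf with probability at least $1/2$ given survival, and a fixed policy does so for at most two leaves. The success probability after $N$ episodes is thus at most $(N+2)/2^L$. Finally, $\frac12(2\epsilon)^{-B/2}\le2^L\le(2\epsilon)^{-B/2}$. ∎

### B.5 Proof of Lemma 4.1

The choices of parameters give
$$(1-\gamma)^{L/k}\ge e^{-2\gamma L/k}\ge6\epsilon,\qquad n\ge\frac{k\log(1/\epsilon)}{256\Delta},\qquad A^{-2n}\le\epsilon^{1/(200\Delta)}\le\frac{\gamma\epsilon}2.\tag{12}$$
From any corridor state, always playing action 1 earns at least $(\frac12-\epsilon)+6\epsilon\cdot\frac12=\frac12+2\epsilon$. Every outcome other than the goal pays at most $1/2$. Thus action 1 is uniquely optimal in the corridor, and an $\epsilon$-optimal policy must reach the goal with probability greater than $\epsilon$.

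Consider $Q^{k'}$ at $c_t$. If $t+k'>T$, it equals $Q^*$. Otherwise it treats the action at $x$ as random, so the shortcut has value $1/(2A)\le1/4$. This is at least $1/8$ below the value of either other track. Action 1 reaches another track with positive probability, so it is uniquely greedy.

When $k'=k$, the second case always applies. Playing action 1 for $k$ steps, or until the corridor ends, reaches the safe track with probability at least $\gamma$. The gap is therefore at least $\gamma/8=\Delta$. At $x$ the gap is $1/2$, and at all remaining states the actions are equivalent. ∎

### B.6 Proof of Theorem 4.3

Let $q=1-\epsilon$ in case 1, and let $q=A^{-1/2}$ in case 2. In both cases $\lambda:=4\gamma/(1-q)\le1$. Call iteration $i$ *unskilled* if $p^i(x)\le1-\epsilon$, and *skilled* otherwise. An iteration is *exceptional* if one of the following occurs:

- It is unskilled and $w^i(x)<1/2$.
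- It is unskilled and its batch visits $c_{n+1}$.
- Its batch visits $c_{2n+1}$.

We show by induction that, before the first exceptional iteration,
$$g^i(c_t)\le\lambda g^i(x)\ \text{ for all }t,\qquad g^i(c_t)\le0\ \text{ for }t>n.\tag{13}$$
Note that $g^i(x)=w^i(x)/2\ge0$ always. Assume (13) for all iterations before $i$.

**The current policy.** Monotonicity gives $p^i(c_t)\le1/A$ for $t>n$. Thus $\pi^i$ reaches the goal with probability at most $A^{-3n}\le\epsilon$, and it is not $\epsilon$-optimal.

If $i$ is unskilled, then also $p^i(c_t)\le q$ for all $t$. In case 1 this follows from $p^i(c_t)\le p^i(x)$. In case 2, write $\theta(s)$ for the log-odds in Definition 4.2. We have $\lambda\le112\Delta$, so the restriction on $\epsilon$ gives
$$\theta(c_t)\le\lambda\theta(x)\le112\Delta\log(A/\epsilon)\le\tfrac12\log A .$$
This implies $p^i(c_t)\le A^{-1/2}$.

**The new signals.** Fix $t\le2n$. Let $P_{\rm safe}$ and $P_{\rm goal}$ be the probabilities of reaching those tracks after playing action 1 at $c_t$. If $r$ is the probability of then playing action 1 at $c_{2n}$, then $P_{\rm safe}\ge\gamma r$ and $P_{\rm goal}\le A^{-2n}r$. By (12), $P_{\rm goal}\le\epsilon P_{\rm safe}/2$. Hence
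$$Q^{\pi^i}(c_t,1)-Q^{\pi^i}(c_t,2)\le P_{\rm safe}\Big(\frac12-\epsilon-\frac{p^i(x)}2\Big)+P_{\rm goal}\le\frac{P_{\rm safe}}2\big(1-\epsilon-p^i(x)\big).\tag{14}$$

Suppose that iteration $i$ is not exceptional. Then the signals vanish for $t>2n$. If $i$ is skilled, (14) makes all other corridor signals nonpositive. If $i$ is unskilled, the signals vanish for $t>n$. Moreover, the expected number of steps on which action 1 is played in the corridor is at most $1/(1-q)$. Therefore
$$g^i(c_t)\le P_{\rm safe}\le\frac{\gamma}{1-q}=\frac\lambda4\le\lambda g^i(x).$$
This proves (13).

**Exceptional iterations are unlikely.** Condition on there having been none so far. An unskilled policy reaches $x$ with probability at least $1-2\gamma/(1-q)\ge1/2$. Its batch therefore misses $x$ with probability at most $1/(10N)$, and otherwise $w^i(x)\ge1/2$. This is the only use of the batch size.

An unskilled episode reaches $c_{n+1}$ with probability at most $q^n$. Any episode reaches $c_{2n+1}$ with probability at most $A^{-n}\le q^n$. The probability of an exceptional iteration is thus at most $1/10+2Nq^n$. We have $q^{-n}\ge e^{n/36}$ in case 1 and $q^{-n}=A^{n/2}$ in case 2. By (12) and the bounds on $N$, the total is at most $1/5$. ∎

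### B.7 Proof of Theorem 4.4

Play the returned policy in an additional episode. We bound the probability of reaching the goal within these $N+1$ episodes. Call $x$ *solved* once an episode has ended by playing action 1 there. An untried action has the smallest possible estimate, so its probability is at most $1/A$.

**Before $x$ is solved.** All estimates at $x$ are zero, so play there is uniform. Call the first corridor state at which action 1 is untried the *frontier*. On each visit to the frontier, the agent advances it with probability at most $1/A$. With probability at least $(1-1/A)/A$, it instead takes the shortcut and solves $x$. The conditional probability of one more advance before $x$ is solved is therefore at most $2/3$. Reaching the goal requires $L$ advances, so it happens in this phase with probability at most $(2/3)^L$.

**After $x$ is solved.** Untried actions at a state always have equal probabilities. We may therefore draw in advance, independently for each $c_t$, a uniformly random order in which its actions will first be tried. Let $X_t$ be the position of action 1 in this order.

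Until the goal is seen, all estimates are at most $1/2$, and every tried shortcut action has estimate exactly $1/2$. If action 1 has been tried at $c_t$, then so have at least $X_t-1$ shortcut actions, and its probability is at most $1/X_t$. If it is untried, its probability is at most $1/A\le1/X_t$.

The probability that a given episode is in this phase and is the first to reach the goal is thus at most
$$E\prod_{t=1}^L\frac1{X_t}=\Big(\frac1A\sum_{j=1}^A\frac1j\Big)^L\le A^{-L/3},$$
where we used $\sum_{j\le A}1/j\le A^{2/3}$.

By Lemma 4.1, an $\epsilon$-optimal output reaches the goal in the additional episode with probability greater than $\epsilon$. The probability of such an output is therefore at most
$$\frac{(2/3)^L+(N+1)A^{-L/3}}{\epsilon}.$$
Since $L\ge k\log(1/\epsilon)/(64\Delta)$ and $N\le(1/\epsilon)^{ck\log(A)/\Delta}$, this is at most $1/5$. ∎
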